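# Domain Recurrence and Domain Aiming Control with Vanishing Energy for Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a long duration can replace control effort in domain aiming, for linear time-invariant systems with additive, possibly degenerate, Brownian noise. Effort is measured by the energy $\int|u|^q\,dt$, where $1<q<\infty$. A necessary and sufficient condition is given under which, from every initial state, a nonanticipating control of arbitrarily small total energy almost surely brings the state into every neighborhood of the origin at arbitrarily large times. The same condition holds if and only if the least expected energy of a Markov domain aiming controller tends to zero as the duration grows, for all initial states, bounded target domains containing the origin, and success probabilities below one. The condition consists of two spectral requirements and finitely many rank inequalities, in which equality is allowed. If one of these inequalities fails, the state tends to infinity almost surely under every control of finite energy. For example, when $q=2$, a tracker that controls its acceleration can use finite total energy to keep returning, at low speed, to a Brownian target in $\mathbb R^d$ if and only if $d\le 6$.

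## 1. Introduction

Let $W$ be a standard $m$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions. We write $|x|$ for the Euclidean norm, and $F^\top$ and $\operatorname{Span}(F)$ for the transpose and the column space of a matrix $F$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The letters $c$ and $K$ denote positive constants that may change from line to line. An exponent $q\in(1,\infty)$ is fixed throughout.

We study the controlled system
$$
dX(t)=\big(AX(t)+Bu(t)\big)dt+C\,dW_t,\qquad X(0)=x_0\in\mathbb R^n, \tag{1.1}
$$
where $A,B,C$ are constant real matrices of sizes $n\times n$, $n\times l$ and $n\times m$. A *control* is a progressively measurable process $u$ whose paths are locally in $L^q$. Its *energy* is $\int_0^\infty|u(t)|^qdt$. A *Markov control* $u(t,X(t))$ is *admissible* if the closed-loop equation has a unique global strong solution.

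Yin, Ding and Khoo [1] introduced the problem of *domain aiming control*. Given a bounded domain $U$ containing the origin, a duration $T$ and a probability $p$, one seeks an admissible Markov control under which the state reaches $\partial U$ by time $T$ with probability at least $p$. They based their analysis on domain recurrence, and they solved the problem for (1.1) with invertible $B$ by a feedback of large gain.

If the uncontrolled system is recurrent, aiming costs nothing once $T$ is large. We ask for which systems it costs *almost* nothing: when does the energy needed for domain aiming tend to zero as $T\to\infty$?

The tracking problem that motivates [1] shows that this is a different question from recurrence. The following computation is only heuristic. Let $q=2$, and let a tracker that controls its acceleration follow a Brownian target in $\mathbb R^d$, $d\ge3$. From distance $r$, the target comes within unit distance with probability about $r^{2-d}$. After a failure, the tracker can restore the distance $r$ in time $r^2$, with energy about $r^{-4}$. The energy per success is therefore about $r^{d-6}$. This suggests a transition at $d=6$, but does not decide that dimension.

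We answer the question for every triple $(A,B,C)$. From ranks of matrices we define integers $d_{-1}\le d_0\le d_1\le\cdots$. The aiming energy vanishes in the limit, for all initial states, targets and probabilities, if and only if the following hold:

- $A$ has no eigenvalue with positive real part;
- every mode on the imaginary axis is reached by the control or by the noise;
- $d_\nu\le 2\vee q(2\nu+1)$ for every $\nu\ge-1$.

The same conditions characterize the systems that can be made recurrent with arbitrarily small total energy. If one of the inequalities fails, every control of finite energy leaves the system transient.

Two extreme cases are classical. For $B=0$ the question concerns recurrence of a linear diffusion, which was studied by Dym [2] and Erickson [3]; see also [4, 5] and the recent treatment by certificates in [6]. For $C=0$ it corresponds to null controllability with vanishing energy, introduced by Priola and Zabczyk [7], who connected that property with Liouville theorems in [8]. Our terminology follows theirs. In addition, when $A=0$, $B=C=I$ and $n\ge3$, our condition reads $n\le q$. This agrees with the known Liouville threshold for the inequality $-\Delta V\ge|\nabla V|^{q/(q-1)}$; see [9].

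Other work on control effort in the presence of noise treats the average power needed for positive recurrence [10], the average power needed to follow a Wiener path [11], and the energy needed to meet a terminal requirement at a fixed time [12]. To our knowledge, no criterion for recurrence with vanishing total energy has been given when the control and the noise enter through different channels.

The main difficulty is that equality may hold in several of the inequalities at once. We handle it with a Liouville theorem, whose proof discards the cheaply controlled directions one group at a time, with an integrable error. Its starting point is a Gaussian inequality of Li–Yau type; see [13, 14] for such inequalities.

Section 2 defines the numbers $d_\nu$ and estimates the cost of slow steering. Section 3 proves the criteria for transience and recurrence. Section 4 treats domain aiming by Markov controls, and Section 5 concludes.

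## 2. Effective dimensions of the system

Write $A=S+N$, where $S$ is diagonalizable over $\mathbb C$, $N$ is nilpotent and $SN=NS$. Let $\mathbb R^n=E^-\oplus E^0\oplus E^+$ be the spectral decomposition according to the sign of the real part of the eigenvalues, and let $\pi$ be the projection onto $E^0$. Put
$$
\mathcal R_F=\operatorname{Span}(F|AF|\cdots|A^{n-1}F),\qquad F=B,C.
$$
The matrices $S,N,\pi$ are polynomials in $A$, so they preserve $\mathcal R_F$. Define two decreasing chains of subspaces of $E^0$ by
$$
\mathcal B_k=N^k\pi\mathcal R_B,\qquad \mathcal C_j=N^j\pi\mathcal R_C,\qquad k,j\ge0,
$$
and write $\mathcal C=\mathcal C_0$.

**Definition 2.1.** For an integer $\nu\ge-1$, the *effective dimension of order $\nu$* is
$$
d_\nu=\sum_{j\ge0}(2j+1)\Big[\dim(\mathcal C_j+\mathcal B_{j+\nu+1})-\dim(\mathcal C_{j+1}+\mathcal B_{j+\nu+1})\Big].
$$

Our conditions are as follows.

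**(A$_1$)** $E^+=\{0\}$.

**(A$_2$)** $E^0\subset\mathcal R_B+\mathcal R_C$.

**(A$_3$)** $d_\nu\le2\vee q(2\nu+1)$ for every $\nu\ge-1$.

Since $d_\nu$ is constant for $\nu\ge n-1$, only finitely many inequalities have to be checked.

Any two chains of subspaces have a common adapted basis. Thus $E^0$ has a basis $\{e_i\}$ such that each $\mathcal B_k$ and each $\mathcal C_j$ is spanned by some of the $e_i$. Our results are invariant under linear changes of coordinates, so we take the $e_i$, together with bases of $E^\pm$, as the standard basis.

Let $k_i$ be the largest $k$ with $e_i\in\mathcal B_k$, and let $j_i$ be the largest $j$ with $e_i\in\mathcal C_j$. In either case the value is $-1$ if there is no such index. Put $\nu_i=k_i-j_i$. Then
$$
d_\nu=\sum_{i\in I_\nu}(2j_i+1),\qquad I_\nu=\{i:\ j_i\ge0,\ \nu_i\le\nu\}. \tag{2.1}
$$

The next lemma shows that, in a long time $h$, the noise moves coordinate $i$ by about $h^{j_i+1/2}$ if $j_i\ge0$. Likewise, a control of unit $L^2$ norm can move it by about $h^{k_i+1/2}$ if $k_i\ge0$. So $\nu_i$ measures the advantage of the control over the noise in that coordinate.

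Let $a$ be the mean value of the matrix trigonometric polynomial
$$
M(s)=e^{Ss}\pi CC^\top\pi^\top e^{S^\top s}.
$$
On $\mathcal C$ define
$$
D_h=\operatorname{diag}(h^{j_i+1/2}),\qquad N_h=hD_h^{-1}ND_h,\qquad a_h=hD_h^{-1}aD_h^{-1},
$$
$$
Q^h_t=\int_0^te^{N_hs}a_he^{N_h^\top s}ds .
$$

**Lemma 2.1.** *(i) As $h\to\infty$, we have $N_h=N_\infty+O(1/h)$ and $a_h=a_\infty+O(1/h)$ for certain matrices $N_\infty,a_\infty$. The matrix $Q_t^h$ is positive definite on $\mathcal C$ for all $t>0$ and $1\le h\le\infty$.*

*(ii) The $i$-th row of $e^{As}\pi C$ is bounded by $K(1+|s|)^{j_i}$, and it vanishes if $j_i=-1$. For $h\ge1$ and either sign,*
$$
cD_h^2\le\int_0^he^{\pm As}\pi CC^\top\pi^\top e^{\pm A^\top s}ds\le KD_h^2\quad\text{on }\mathcal C. \tag{2.2}
$$
*The same statements hold with $B,\mathcal B_0,k_i$ in place of $C,\mathcal C,j_i$.*

**Proof.** Call $j_i$ the weight of $e_i$. Since $N\mathcal C_j=\mathcal C_{j+1}$, the matrix $N$ raises weights by at least one. The expansions in (i) follow: $N_\infty$ keeps the entries of $N$ that raise the weight by exactly one, and $a_\infty$ keeps the weight-zero block of $a$. Moreover, $N_\infty$ maps the span of the vectors of weight $j$ onto the span of those of weight $j+1$.

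The range of $a$ is the smallest $S$-invariant subspace containing $\operatorname{Span}(\pi C)$. Hence $\sum_jN^j\operatorname{Span}(a)=\mathcal C$, and in particular $\operatorname{Span}(a)+\mathcal C_1=\mathcal C$. The first identity shows that $(N_h,a_h)$ is a controllable pair for $h<\infty$. The second shows that the weight-zero block of $a$ is positive definite, so $(N_\infty,a_\infty)$ is controllable too. This proves (i).

In the expansion $e^{As}\pi C=\sum_j(s^j/j!)N^je^{Ss}\pi C$, the $j$-th term has range in $\mathcal C_j$, and $e^{Ss}\pi$ is bounded. This gives the row estimate and the upper bound in (2.2). After multiplication by $D_h^{-1}$ on both sides, the integral in (2.2) becomes
$$
\int_0^1e^{\pm N_ht}\,(h^{1/2}D_h^{-1})\,M(\pm ht)\,(h^{1/2}D_h^{-1})\,e^{\pm N_h^\top t}dt .
$$
This matrix is continuous in $h$, and it is positive definite because $(A,\pi C)$ is controllable on $\mathcal C$. By the Riemann–Lebesgue lemma it converges to the positive definite matrix $\int_0^1e^{\pm N_\infty t}a_\infty e^{\pm N_\infty^\top t}dt$. This gives the lower bound. The proof for $B$ is identical. $\Box$

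For $y\in\mathcal B_0$ and $g\ge1$, put
$$
\rho_g(y)=\sum_{i:\,k_i\ge0}|y_i|^q\,g^{1-q(k_i+1)} .
$$
Since $q>1$, we have $\rho_g(y)\to0$ as $g\to\infty$.

**Lemma 2.2.** *Assume (A$_1$). For $y\in\mathcal B_0$ and $g\ge1$ there is a bounded deterministic control on $[0,g]$ such that*
$$
\int_0^ge^{A(g-s)}Bu(s)ds=e^{Ag}y,\qquad\int_0^g|u(s)|^qds\le K\rho_g(y).
$$

**Proof.** Let $G=\int_0^ge^{-As}\pi BB^\top\pi^\top e^{-A^\top s}ds$, regarded as a matrix on $\mathcal B_0$, and set $u_0(s)=(e^{-As}\pi B)^\top G^{-1}y$. This control produces the required displacement in $E^0$. By Lemma 2.1,
$$
\|u_0\|_\infty\le K\max_i|y_i|g^{-k_i-1}.
$$
The displacement that it produces in $E^-$ belongs to $\mathcal R_B$ and has norm at most $K\|u_0\|_\infty$. It can therefore be cancelled by adding a control on $[g-1,g]$ of amplitude at most $K\|u_0\|_\infty$. $\Box$

**Example 2.1.** For $k\ge1$, consider a tracker of order $k+1$ following a Brownian target in $\mathbb R^d$:
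$$
dX_0=X_1dt+dW,\qquad dX_r=X_{r+1}dt\quad(1\le r<k),\qquad dX_k=u\,dt. \tag{2.3}
$$
Each $X_r$ belongs to $\mathbb R^d$, and $X_0$ is the relative position. For $k=0$ we mean the system $dX_0=u\,dt+dW$. Conditions (A$_1$) and (A$_2$) hold. The space $\mathcal C$ consists of the position coordinates, for which $j_i=0$ and $k_i=k$. Hence $d_\nu=0$ for $\nu<k$, and $d_\nu=d$ for $\nu\ge k$.

## 3. Domain recurrence under controls of finite energy

**Definition 3.1.** The system (1.1) is *recurrent with vanishing energy* if, for every $x_0\in\mathbb R^n$ and $\varepsilon>0$, there is a control such that
$$
\int_0^\infty|u(t)|^qdt\le\varepsilon\quad\text{and}\quad\liminf_{t\to\infty}|X(t)|=0\qquad\text{a.s.}
$$

Under such a control, every domain containing the origin is visited at arbitrarily large times. We begin with the obstruction to this property.

**Theorem 3.1.** *Suppose that (A$_3$) fails. Then, for every initial state and every control, $|X(t)|\to\infty$ almost surely on the event $\{\int_0^\infty|u|^qdt<\infty\}$.*

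**Proof.** By switching off the control when its energy reaches an arbitrary level $M_0$, we may assume that $\int_0^\infty|u|^qdt\le M_0$ almost surely. Fix $R>0$, and for integers $t\ge1$ put
$$
\Lambda_t=\Big\{\min_{t-1\le s\le t}|X(s)|\le R\Big\}.
$$
By the Borel–Cantelli lemma, it suffices to prove that $\sum_t\mathbb P(\Lambda_t)<\infty$.

Choose $\nu$ with $d:=d_\nu>2\vee q(2\nu+1)$. Then choose $\kappa\in(0,1/4]$ such that
$$
\alpha:=q(\nu+\tfrac12+\kappa)<d/2 .
$$
For $h\in\{1,2,4,\dots\}$ with $h\le t$, let $F(t,h)$ be the sure event if $2h>t$. Otherwise let
$$
F(t,h)=\Big\{\int_{t-2h}^{t-h}|u|^qds>h^{1-\alpha}\Big\}.
$$
Then $F(t,h)\in\mathcal F_{t-h}$. Almost every instant belongs to at most $h$ of the intervals $[t-2h,t-h]$, so
$$
\sum_{t\ge h}\mathbb P(F(t,h))\le h+M_0h^\alpha. \tag{3.1}
$$

Let $H(t)$ be the smallest dyadic $h$ for which $F(t,h)$ occurs. We claim that, for each $\varepsilon>0$,
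$$
\mathbb P\big(\Lambda_t\cap\{H(t)=h\}\big)\le Kh^{\varepsilon-d/2}\,\mathbb P(F(t,h)), \tag{3.2}
$$
with $K$ independent of $t$ and $h$. Since $1\vee\alpha<d/2$, the theorem follows by taking $\varepsilon$ small, summing (3.2) over $t$ with the help of (3.1), and then summing over dyadic $h$. The claim is trivial for bounded $h$, so let $h$ be large.

On $\{H(t)=h\}$, Hölder's inequality gives, for each dyadic $h'<h$,
$$
\int_{t-2h'}^{t-h'}|u|ds\le (h')^{1/2-\nu-\kappa}.
$$
Also $\int_{t-1}^t|u|ds\le M_0^{1/q}$. For $i\in I_\nu$ we have $k_i\le j_i+\nu$. Using the row estimate of Lemma 2.1 and summing over dyadic $h'<s$, we obtain
$$
\Big|\Big(\int_{t-s}^te^{A(t-v)}\pi Bu(v)dv\Big)_i\Big|\le Ks^{j_i+1/2-\kappa},\qquad 1\le s\le h,\quad i\in I_\nu. \tag{3.3}
$$

Put $\theta=1-\kappa/n$, choose an integer $L$ with $\theta^Ld/2<\varepsilon$, and define
$$
h_r=h^{\theta^r},\qquad G_r=\int_{t-h_r}^te^{A(t-v)}\pi C\,dW_v,\qquad0\le r\le L.
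$$
Note that $h_r^{j_i+1/2-\kappa}\le h_{r+1}^{j_i+1/2}$. Let $\Omega^*$ be the event on which
$$
|(G_r)_i|\le h_r^{j_i+1/2}\log h\quad(r\le L,\ i\in I_\nu),\qquad
\sup_{t-1\le s\le t}\Big|\int_s^te^{A(t-v)}C\,dW_v\Big|\le\log h .
$$
This event is independent of $\mathcal F_{t-h}$, and its complement has probability at most $Ke^{-c(\log h)^2}$.

On $\Lambda_t\cap\Omega^*$ we have $|X(t)|\le K\log h$. Hence, by (3.3) and variation of constants, the event $\Lambda_t\cap\Omega^*\cap\{H(t)=h\}$ is contained in each of the events
$$
\Omega_r=\Big\{\big|\big(e^{Ah_r}\pi X(t-h_r)+G_r-G_{r+1}\big)_i\big|\le Kh_{r+1}^{j_i+1/2}\log h\ \text{ for all }i\in I_\nu\Big\},\quad 0\le r<L.
$$
We have $\Omega_r\in\mathcal F_{t-h_{r+1}}$. The Gaussian vector $G_r-G_{r+1}$ is independent of $\mathcal F_{t-h_r}$. By (2.2), its covariance on $\mathcal C$ is at least
$$
cD_{h_r}^2-KD_{h_{r+1}}^2\ge\tfrac c2D_{h_r}^2
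$$
when $h$ is large. By (2.1), its coordinates in $I_\nu$ thus have a joint density bounded by $Kh_r^{-d/2}$. Consequently
$$
\mathbb P(\Omega_r\mid\mathcal F_{t-h_r})\le K(\log h)^n(h_{r+1}/h_r)^{d/2}.
$$
Successive conditioning bounds the left side of (3.2) by
$$
K\Big[(\log h)^{nL}(h_L/h)^{d/2}+e^{-c(\log h)^2}\Big]\mathbb P(F(t,h)).
$$
This proves (3.2). $\Box$

The converse rests on a Liouville theorem. Write $Q_t=Q^1_t$, and define a semigroup on $\mathcal C$ by
$$
\bar P_tf(z)=\mathbb Ef(e^{Nt}z+Q_t^{1/2}Z),
$$
where $Z$ denotes a standard Gaussian vector.

**Lemma 3.1.** *Assume (A$_3$). Let $\Psi$ be a bounded, continuous, even function on $\mathcal C$ such that $\Psi\ge\bar P_t\Psi$ for all $t>0$ and*
$$
\Psi(z)\ge\bar P_g\Psi(z+y)-K\rho_g(y),\qquad z\in\mathcal C,\quad y\in\mathcal C\cap\mathcal B_0,\quad g\ge1. \tag{3.4}
$$
*Then $\Psi$ is constant.*

**Proof.** *Step 1: rescaling.* The function $\psi(t)=\bar P_t\Psi(0)$ is nonincreasing. After subtracting a constant from $\Psi$, we may assume that $\psi(t)\to0$.

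Let $P_t^h$ be the Gaussian semigroup with mean $e^{N_ht}z$ and covariance $Q_t^h$. Then
$$
\bar P_{ht}\Psi(D_hz)=P^h_t(\Psi\circ D_h)(z).
$$
For fixed $z$ we have $D_h^{-1}z\to0$. By Lemma 2.1, the total variation distance between the transition laws of $P_1^h$ from $D_h^{-1}z$ and from $0$ tends to zero. Hence $\Psi(z)\ge\lim_{h\to\infty}\bar P_h\Psi(z)=0$.

Suppose, for a contradiction, that $\Psi\not\equiv0$. Then $\psi(t)>0$ for $t>0$. For $h\ge1$ define
$$
f_h(t,z)=\frac{\bar P_{ht}\Psi(D_hz)}{\psi(h)},\qquad w_h=-\partial_tf_h\ge0,\qquad\beta(h)=w_h(1,0)=-\frac{h\psi'(h)}{\psi(h)}.
$$
We need three properties of these functions.

(a) *The function $f_h$ and each of its derivatives are bounded on compact subsets of $(0,\infty)\times\mathcal C$, uniformly in $h\ge1$.* Indeed, let $t_*$ exceed all times in the compact set by at least one. By Lemma 2.1(i), each derivative in $(t,z)$ of the Gaussian kernel of $P^h_t$ is bounded by a constant times the kernel of $P^h_{t_*}$ from $0$. The assertion follows because $\Psi\ge0$ and $f_h(t_*,0)\le1$.

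(b) *With $\hat Q_t^h=\int_0^te^{-N_hs}a_he^{-N_h^\top s}ds$, we have*
$$
w_h(t,z)\ge w_h(t,0)\exp\big(-\tfrac12z^\top(\hat Q^h_t)^{-1}z\big). \tag{3.5}
$$
For a nonnegative even function $\varphi$, the Gaussian shift formula and the inequality $\cosh\ge1$ give (3.5) with $P_t^h\varphi$ in place of $w_h(t,\cdot)$. Apply this to $\varphi=s^{-1}(\Psi-\bar P_{hs}\Psi)\circ D_h$ and let $s\downarrow0$.

(c) *For $t$ in a bounded subset of $(0,\infty)$, $1/h\le g\le1$ and $y\in\mathcal C\cap\mathcal B_0$,*
$$
f_h(t,z)\ge f_h(t+g,z+y)-\frac{Kg^{-qn}}{\psi(h)}\sum_i|y_i|^qh^{1-q(\nu_i+1/2)}. \tag{3.6}
$$
To see this, use (3.4) with duration $gh$ and displacement $e^{Nht}D_hy$, and then apply $\bar P_{ht}$. Since $N\mathcal B_k=\mathcal B_{k+1}$ and $k_i<n$,
$$
\rho_{gh}(e^{Nht}D_hy)\le Kg^{-qn}\rho_h(D_hy),
$$
and $\rho_h(D_hy)$ is the sum in (3.6).

Now put $b_\nu=0\vee\big(q(\nu+\frac12)-1\big)$, so that (A$_3$) reads $d_\nu\le2b_\nu+2$. Consider the statement
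$$
(\mathrm S_\nu):\qquad\limsup_{h\to\infty}h^{b_\nu}\psi(h)=\infty .
$$
By (a), $\beta$ is bounded. Hence $\psi(h)\ge ch^{-K}$, and $(\mathrm S_\nu)$ holds for large $\nu$. On the other hand, $(\mathrm S_{-1})$ is false because $b_{-1}=0$. We obtain a contradiction by proving that $(\mathrm S_{\nu+1})$ implies $(\mathrm S_\nu)$ for every $\nu\ge-1$.

Fix $\nu$ and assume $(\mathrm S_{\nu+1})$. This forces $b_{\nu+1}>0$, and hence $b_{\nu+1}>b_\nu$. Write
$$
b=b_\nu,\qquad d=d_\nu,\qquad\Theta(h)=h^{b_{\nu+1}}\psi(h).
$$

*Step 2: removal of the cheaply controlled directions.* Split $\mathcal C=\mathcal C'\oplus\mathcal C''$. Here $\mathcal C'$ is spanned by the $e_i$ with $i\in I_\nu$, and $\mathcal C''$ by the other basis vectors of $\mathcal C$. Write $z=(z',z'')$ accordingly. Then $\mathcal C''\subset\mathcal B_0$. Moreover, $\mathcal C''$ is invariant under $N_\infty$, because $N_\infty$ raises $j_i$ by exactly one and, on $\mathcal B_0$, raises $k_i$ by at least one.

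Let $N',a',\Gamma_t$ be the $\mathcal C'$ blocks of $N_\infty,a_\infty,\hat Q_t^\infty$. This invariance and the weight structure of $N_\infty$ and $a_\infty$ give
$$
\Gamma_t=\int_0^te^{-N's}a'e^{-N'^\top s}ds=D_t\Gamma_1D_t,\qquad\det\Gamma_t=t^d\det\Gamma_1, \tag{3.7}
$$
where $D_t$ is restricted to $\mathcal C'$. We have $\frac{d}{dt}\Gamma_t=a'-N'\Gamma_t-\Gamma_tN'^\top$ and $\operatorname{tr}N'=0$. Differentiating $\log\det\Gamma_t$ at $t=1$ therefore yields
$$
\operatorname{tr}(a'\Gamma_1^{-1})=d. \tag{3.8}
$$
We shall also use the Schur complement identity
$$
\min_{y\in\mathcal C''}(z+y)^\top(\hat Q_t^\infty)^{-1}(z+y)=z'^\top\Gamma_t^{-1}z'. \tag{3.9}
$$
The case $\mathcal C'=\{0\}$ is included, with the usual conventions for empty matrices.

Put
$$
\omega=1\wedge\big(h^{-1}+\Theta(h)^{-1/(qn+1)}\big),\qquad\epsilon=\omega^{1/4}.
$$
If $\omega<1$, apply (3.6) with $g=\omega$, first to $(z,y)$ and then to $(z+y,-y)$. Together with (a), this gives, on compact sets,
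$$
|f_h(t,z+y)-f_h(t,z)|\le K\omega,\qquad y\in\mathcal C'',\quad|y|\le1.
$$
If $\omega=1$, the same bound follows from (a) alone.

By (a), a third-order difference quotient of $f_h$ at $(1,0)$ with step $\epsilon$ differs from the corresponding derivative by at most $K\epsilon$. If one of its directions lies in $\mathcal C''$, the quotient itself is at most $K\omega\epsilon^{-3}=K\epsilon$ in absolute value. Thus the Hessian $\mathsf H=\nabla_z^2w_h(1,0)$ satisfies
$$
|\mathsf Hy|\le K\epsilon|y|,\qquad y\in\mathcal C''. \tag{3.10}
$$

Equality holds in (3.5) at $z=0$, so $\mathsf H\ge-\beta(\hat Q_1^h)^{-1}$. Evaluate this inequality at the minimizing vector $z+y$ in (3.9), for which $|y|\le K|z|$. By (3.10), Lemma 2.1(i) and $h^{-1}\le\epsilon$, we get
$$
z^\top\mathsf Hz\ge-\beta\,z'^\top\Gamma_1^{-1}z'-K\epsilon|z|^2.
$$
The function $w_h$ solves the backward equation of $P^h_t$, whose drift vanishes at $z=0$. Hence, by (3.8),
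$$
-\frac{h^2\psi''(h)}{\psi(h)}=\partial_tw_h(1,0)=\tfrac12\operatorname{tr}(a_h\mathsf H)\ge-\frac d2\beta-K\epsilon .
$$
Since $h\beta'=\beta+\beta^2-h^2\psi''/\psi$ and $d/2-1\le b$, we conclude that
$$
h\beta'\ge\beta(\beta-b)-K\epsilon. \tag{3.11}
$$

*Step 3: integration of (3.11).* Regard $\chi=\beta-b$, $\Theta$ and $\epsilon$ as functions of $s=\log h$, and put $2\gamma=b_{\nu+1}-b>0$. Then $\chi$ is bounded, and
$$
\frac{d}{ds}\log\Theta=2\gamma-\chi,\qquad\qquad\frac{d\chi}{ds}\ge\chi^2-K\epsilon\quad\text{wherever }\chi\ge0. \tag{3.12}
$$
We keep this value of $K$ fixed during the present step.

Since $\log\Theta$ is Lipschitz, there is a number $M_1$ with the following property: if $s\ge M_1$ and $\Theta(s)\ge M_1$, then $K\epsilon\le\gamma^2/2$ on $[s,s+2/\gamma]$. At such a point we must have $\chi(s)<\gamma$. Otherwise $d\chi/ds\ge\chi^2/2$ on that interval, and $\chi$ would blow up. Hence $\frac d{ds}\log\Theta>\gamma$ at every such point.

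By $(\mathrm S_{\nu+1})$ one such point exists, and then all later points have the same property. Thus $\Theta$ grows exponentially in $s$, and $\epsilon$ decays exponentially.

Next we claim that
$$
\chi(s)\le K\int_s^\infty\epsilon(v)dv .
$$
By (3.12), the difference $\tilde\chi$ of the two sides satisfies $d\tilde\chi/ds\ge\tilde\chi^2$ wherever it is positive. If it were positive somewhere, it would blow up. This proves the claim.

The logarithm of $h^b\psi(h)$ has $s$-derivative $-\chi$, and we have just shown that the positive part of $\chi$ is integrable. Therefore the limit
$$
\mu=\lim_{h\to\infty}h^b\psi(h)\in(0,\infty]
$$
exists. It remains to exclude $\mu<\infty$.

*Step 4: the critical case.* Suppose that $\mu<\infty$. Since $\psi\to0$, we have $b>0$, and so $\nu\ge0$. By (a), along some sequence $h\to\infty$ the functions $f_h$ converge locally, with all derivatives, to a function $f$. Put $w=-\partial_tf$. Then
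$$
f(t,0)=t^{-b},\qquad w(t,0)=bt^{-b-1}.
$$
The identity $f_h(t,z)=f_h(t,0)f_{ht}(1,D_t^{-1}z)$ and (a) show that $f(t,z)\to0$ as $t\to\infty$. Pass to the limit in (3.6) with $y\in\mathcal C''$, using $\Theta\to\infty$, and then let $g\downarrow0$. This shows that $f$ and $w$ depend only on $(t,z')$.

By (3.5) and (3.9),
$$
w(t,z')\ge bt^{-b-1}\exp\big(-\tfrac12z'^\top\Gamma_t^{-1}z'\big). \tag{3.13}
$$
The semigroup property and Fatou's lemma give $w(r+t,0)\ge P_r^\infty w(t,\cdot)(0)$. The $\mathcal C'$ marginal of the Gaussian law on the right has covariance $D_re^{N'}\Gamma_1e^{N'^\top}D_r$. Put $c_0=\det(2\pi\Gamma_1)^{1/2}$, where $\pi$ here denotes the number. The density of this marginal, multiplied by $c_0r^{d/2}$, tends pointwise to one as $r\to\infty$. Integrating (3.13) and using Fatou's lemma once more, we obtain
$$
c_0b\,t^{d/2-b-1}\le\int_{\mathcal C'}w(t,z')dz'\le c_0b\,\liminf_{r\to\infty}r^{d/2}(r+t)^{-b-1}.
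$$
If $d<2b+2$, the right side is zero, which is impossible. Hence $d=2b+2$. The two bounds then coincide, so equality holds everywhere in (3.13).

We now have $d_\nu=2b_\nu+2>2b_{\nu-1}+2\ge d_{\nu-1}$. Thus there is a basis vector $e_i\in\mathcal C$ with $\nu_i=\nu$. Since $\nu\ge0$, it also belongs to $\mathcal B_0$. By (3.7) and the equality in (3.13), there is $c_1>0$ such that
$$
w(t,re_i)=bt^{-b-1}\exp\big(-c_1r^2t^{-(2j_i+1)}\big).
$$
Consequently, for $r>0$,
$$
G(r):=\lim_{t\downarrow0}f(t,re_i)=\int_0^\infty w(t,re_i)dt=G(1)\,r^{-2b/(2j_i+1)},\qquad0<G(1)<\infty .
$$

Take $z=e_i$ and $y=-\eta e_i$ in (3.6), where $0<\eta<1/2$. Let $h\to\infty$ along the chosen sequence, and then let $t\downarrow0$. For every $g\in(0,1]$ we find
$$
G(1-\eta)-G(1)\le\int_0^gw\big(t,(1-\eta)e_i\big)dt+K\mu^{-1}g^{-qn}\eta^q .
$$
The integral is at most $Ke^{-c/g}$. With $g=\eta^{(q-1)/(2qn)}$, the right side is therefore $o(\eta)$ as $\eta\downarrow0$. The left side is at least $c\eta$, which is a contradiction.

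Hence $\mu=\infty$ and $(\mathrm S_\nu)$ holds. This completes the induction and the proof. $\Box$

We apply Lemma 3.1 to the value function of a hitting problem. Let $\mathcal U$ be the set of bounded controls that are adapted to $W$ and vanish after some deterministic time. For $\delta>0$ put
$$
J_\delta(x,u)=\mathbb P^x\big(|X(t)|<\delta\text{ for some }t\ge0\big)-\mathbb E\int_0^\infty|u|^qdt,\qquad V_\delta(x)=\sup_{u\in\mathcal U}J_\delta(x,u).
$$
Clearly $0\le V_\delta\le1$, and $V_\delta(x)=1$ for $|x|<\delta$.

For fixed $u$ the trajectory depends continuously on $x$, so $J_\delta(\cdot,u)$ is lower semicontinuous by Fatou's lemma. By the Lindelöf property there is a sequence $u^1=0,u^2,\dots$ in $\mathcal U$ such that
$$
V_\delta(x)=\sup_{r}J_\delta(x,u^r)\qquad\text{for all }x. \tag{3.14}
$$

**Lemma 3.2.** *Under (A$_1$)–(A$_3$), $V_\delta\equiv1$ for every $\delta>0$.*

**Proof.** Write $V=V_\delta$, and let $P_t$ be the semigroup of (1.1) with $u=0$. On an initial interval, use either the zero control or the control of Lemma 2.2. Then use the best of $u^1,\dots,u^L$ for the state reached, driven by the subsequent increments of $W$. Letting $L\to\infty$ and using (3.14), we obtain
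$$
V\ge P_tV\quad(t>0),\qquad V(x)\ge P_gV(x+y)-K\rho_g(y)\quad(g\ge1,\ y\in\mathcal B_0). \tag{3.15}
$$

We next remove the stable modes and the rotations. Consider the operator $\Sigma\mapsto A\Sigma+\Sigma A^\top$ on symmetric matrices with range in $\mathcal R_C$. Its semisimple part is $\mathcal S:\Sigma\mapsto S\Sigma+\Sigma S^\top$, and it is invertible on the range of $\mathcal S$. By (A$_1$), $a$ is the mean value of $e^{\mathcal St}(CC^\top)$ over $t\ge0$. So $a$ is the projection of $CC^\top$ onto $\ker\mathcal S$ along the range of $\mathcal S$. Hence there is a symmetric matrix $\Sigma_0$, with range in $\mathcal R_C$, such that
$$
A\Sigma_0+\Sigma_0A^\top=a-CC^\top .
$$
Since $e^{St}ae^{S^\top t}=a$, we have $Q_t=\int_0^te^{As}ae^{A^\top s}ds$. Therefore $\Sigma_t=\Sigma_0+Q_t$ satisfies
$$
\frac{d}{dt}\Sigma_t=A\Sigma_t+\Sigma_tA^\top+CC^\top,\qquad\Sigma_{T+t}=\Sigma_T+e^{AT}Q_te^{A^\top T}. \tag{3.16}
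$$
The $E^-$ block of $\Sigma_0$ solves the stable Lyapunov equation, so it is positive definite on $\mathcal R_C\cap E^-$. By Lemma 2.1(i), $Q_T\ge cTI$ on $\mathcal C$ for $T\ge1$. We can thus fix $T$ so large that $\Sigma_T$ is positive definite on $\mathcal R_C$.

Define
$$
\mathcal Tf(z)=\mathbb Ef(e^{AT}z+\Sigma_T^{1/2}Z),\qquad z\in\mathcal C.
$$
Comparing means and covariances with the help of (3.16) gives
$$
\mathcal TP_tf(z)=\bar P_t\mathcal Tf(e^{St}z). \tag{3.17}
$$
Let $\mathbb G$ be the closure of $\{\pm e^{St}|_{\mathcal C}:t\in\mathbb R\}$. This is a compact group. Its action commutes with $\bar P_t$ and preserves each $\mathcal C\cap\mathcal B_k$. Using its Haar probability measure, set
$$
\Psi(z)=\int_{\mathbb G}\mathcal TV(Oz)\,dO .
$$
The function $\Psi$ is bounded, continuous and even. For $y\in\mathcal C\cap\mathcal B_0$ and $O\in\mathbb G$ we have $\rho_g(e^{AT}Oy)\le K\rho_g(y)$. Apply $\mathcal T$ to (3.15) with displacement $e^{AT}Oy$, evaluate at $Oz$, use (3.17), and integrate over $O$. This shows that $\Psi$ satisfies the hypotheses of Lemma 3.1. Hence $\Psi$ is constant, and in particular
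$$
\mathcal T(V-P_1V)(0)=\Psi(0)-\bar P_1\Psi(0)=0.
$$

It follows that $V=P_1V$ almost everywhere on $\mathcal R_C$. The transition laws of $P_s$ from points of $\mathcal R_C$ are equivalent to Lebesgue measure on that space. Therefore
$$
P_sV(0)=P_{s+1}V(0)\le P_1V(0),\qquad s>0.
$$
The left side tends to one as $s\downarrow0$. Thus $V=1$ almost everywhere on $\mathcal R_C$, and then everywhere on it, because $V\ge P_1V$. Letting $g\to\infty$ in (3.15) shows that $V=1$ on $\mathcal R_C+\mathcal B_0$. This subspace is invariant for the uncontrolled system, and it contains $E^0$ by (A$_2$).

Finally, write an arbitrary state as $x=x^0+x^-$ with $x^0\in E^0$ and $x^-\in E^-$. Choose $t$ such that $|e^{As}x^-|<\delta/2$ for all $s\ge t$. Then
$$
V_\delta(x)\ge P_tV_\delta(x)\ge P_tV_{\delta/2}(x^0)=1.\qquad\Box
$$

**Theorem 3.2.** *The system (1.1) is recurrent with vanishing energy if and only if (A$_1$), (A$_2$) and (A$_3$) hold.*

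**Proof.** For sufficiency we use only the conclusion of Lemma 3.2. Fix $x_0$ and $\varepsilon$, put $T_0=0$, and suppose that the control has been defined up to a deterministic time $T_{r-1}$.

Apply (3.14) with $\delta=1/r$. By selecting among finitely many controls according to $X(T_{r-1})$, we obtain a continuation and a deterministic time $T_r\ge T_{r-1}+1$ such that
$$
\mathbb P\Big(\min_{T_{r-1}\le t\le T_r}|X(t)|\ge1/r\Big)+\mathbb E\int_{T_{r-1}}^{T_r}|u|^qdt<\varepsilon4^{-r}.
$$
Switch this continuation off for the rest of $[T_{r-1},T_r]$ if its energy reaches $\varepsilon2^{-r}$. By Markov's inequality, this happens with probability at most $2^{-r}$.

The control constructed in this way has total energy at most $\varepsilon$. By the Borel–Cantelli lemma, the ball of radius $1/r$ is almost surely visited during $[T_{r-1},T_r]$ for all large $r$. This proves sufficiency.

The necessity of (A$_3$) follows from Theorem 3.1. If (A$_2$) fails, the map induced by $A$ on $\mathbb R^n/(\mathcal R_B+\mathcal R_C)$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda=0$. There is then a nonzero $\xi\in\mathbb C^n$ with $\xi^\top A=\lambda\xi^\top$, $\xi^\top B=0$ and $\xi^\top C=0$. Thus $|\xi^\top X(t)|$ is constant under every control, which excludes recurrence when $\xi^\top x_0\ne0$.

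If (A$_1$) fails, take $\xi\neq0$ with $\xi^\top A=\lambda\xi^\top$ and $\operatorname{Re}\lambda>0$. For any control of energy at most one,
$$
e^{-\lambda t}\xi^\top X(t)\to\xi^\top x_0+\int_0^\infty e^{-\lambda s}\xi^\top Bu(s)ds+\int_0^\infty e^{-\lambda s}\xi^\top C\,dW_s\quad\text{a.s.}
$$
The second term is bounded by a constant, and the third depends on neither $x_0$ nor $u$. If $|\xi^\top x_0|$ is large, the limit is nonzero with probability at least $1/2$. On that event $|X(t)|\to\infty$. $\Box$

**Remark 3.1.** Under (A$_1$) and (A$_2$), Theorems 3.1 and 3.2 give a dichotomy. Either every positive energy budget suffices for recurrence, or no finite budget gives recurrence even with positive probability.

**Remark 3.2.** If $B=0$, the three conditions say that $E^+=\{0\}$, that the noise reaches $E^0$, that $A$ is semisimple on $E^0$, and that $\dim E^0\le2$. This is the familiar recurrence criterion for linear diffusions [2–5]. If $C=0$ and $(A,B)$ is controllable, only (A$_1$) remains, in agreement with [7].

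**Example 3.1.** The tracking system (2.3) is recurrent with vanishing energy if and only if $d\le2\vee q(2k+1)$. For quadratic energy this gives the following table.

| Controlled quantity | $k$ | Recurrent with vanishing energy | Transient under every finite-energy control |
|---|---|---|---|
| velocity | 0 | $d\le2$ | $d\ge3$ |
| acceleration | 1 | $d\le6$ | $d\ge7$ |
| jerk | 2 | $d\le10$ | $d\ge11$ |

Recurrence and transience refer here to the whole state $(X_0,\dots,X_k)$. Without control, each of these systems is transient for $d\ge3$.

## 4. Domain aiming control

We now return to the Markov controllers of [1]. Let $U$ be a bounded domain containing the origin, let $x_0$ lie outside its closure, and let $\tau_U$ be the first hitting time of $\partial U$.

**Definition 4.1.** For $T>0$ and $0<p<1$, the *aiming energy* is
$$
\mathcal E(x_0,T,p,U)=\inf\ \mathbb E^{x_0}\int_0^{\tau_U\wedge T}|u(t,X(t))|^qdt .
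$$
The infimum is taken over all admissible Markov controls with $\mathbb P^{x_0}(\tau_U\le T)\ge p$, and $\inf\emptyset=\infty$. The controller may depend on $x_0$.

To pass from general controls to Markov controls, we use the mimicking theorem of Brunick and Shreve [15, Corollary 3.7]. It concerns an Itô process $dY=b_tdt+\sigma_tdW$ for which $\mathbb E\int_0^T(|b_t|+|\sigma_t\sigma_t^\top|)dt<\infty$ for every $T$. It states that the equation with drift $\mathbb E[b_t\mid Y(t)=y]$ and diffusion matrix $\mathbb E[\sigma_t\sigma_t^\top\mid Y(t)=y]$ has a weak solution whose law at each fixed time is that of $Y$. We shall also smooth by an auxiliary random variable and then fix its value, a device in the spirit of Krylov [16, Chapter 5].

**Theorem 4.1.** *Conditions (A$_1$)–(A$_3$) hold if and only if*
$$
\lim_{T\to\infty}\mathcal E(x_0,T,p,U)=0 \tag{4.1}
$$
*for every bounded domain $U$ containing the origin, every $x_0$ outside its closure and every $p\in(0,1)$. In that case (4.1) can be achieved by controllers that are bounded and Lipschitz in the state, uniformly in time.*

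**Proof.** Suppose that (4.1) always holds. Let $|x_0|\ge\delta$ and take $U=\{|x|<\delta/2\}$. Evaluate a nearly optimal controller along its trajectory, and switch it off at $\tau_U\wedge T$. This gives a control $u$ adapted to $W$.

The truncations $u\mathbf 1_{\{|u|\le L\}}$ belong to $\mathcal U$. As $L\to\infty$, their trajectories converge almost surely to that of $u$, uniformly on $[0,T]$. Hence
$$
V_\delta(x_0)\ge p-\mathcal E(x_0,T,p,U).
$$
Letting $T\to\infty$ and $p\uparrow1$ gives $V_\delta\equiv1$ for every $\delta$. By the first part of the proof of Theorem 3.2, the system is recurrent with vanishing energy. So (A$_1$)–(A$_3$) hold.

Conversely, assume (A$_1$)–(A$_3$). Fix $0<\varepsilon<1-p$, and choose $\delta$ with $\{|x|<3\delta\}\subset U$. By Lemma 3.2 and continuity of paths, there are $u\in\mathcal U$ and times $0=t_0<\dots<t_L=T$ such that
$$
\mathbb P(\sigma=\infty)+\mathbb E\int_0^T|u|^qdt<\varepsilon, \tag{4.2}
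$$
where $\sigma$ is the first $t_r$ with $|X(t_r)|<\delta$, and $\sigma=\infty$ if there is none.

Let $\zeta$ be independent of $W$, with density proportional to $e^{-|x|/\vartheta}$ for a small $\vartheta>0$. Let $\varphi_t$ be the density of $e^{At}\zeta$. The process $Y(t)=X(t)+e^{At}\zeta$ solves (1.1) with the same control and with initial state $x_0+\zeta$. For $t<T$ define
$$
v(t,y)=\frac{\mathbb E\big[u(t)\varphi_t(y-X(t))\mathbf 1_{\{\sigma>t\}}\big]}{\mathbb E\big[\varphi_t(y-X(t))\mathbf 1_{\{\sigma>t\}}\big]}=\mathbb E\big[u(t)\mid Y(t)=y,\ \sigma>t\big].
$$
Set $v(t,\cdot)=0$ if $t\ge T$ or $\mathbb P(\sigma>t)=0$. Then $|v|\le\|u\|_\infty$. Since $\log\varphi_t$ is Lipschitz uniformly in $t\le T$, the function $v$ is Lipschitz in $y$ uniformly in $t$. Let $\tilde Y$ be the unique strong solution of
$$
d\tilde Y=\big(A\tilde Y+Bv(t,\tilde Y)\big)dt+C\,dW,\qquad\tilde Y(0)=x_0+\zeta .
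$$

Using further independent randomness, kill $\tilde Y$ at time $t_r$, when it is at $y$, with probability $\mathbb P(\sigma=t_r\mid Y(t_r)=y,\ \sigma\ge t_r)$. Denote the killing time by $\tilde\sigma$. On each interval $[t_r,t_{r+1}]$ with $\mathbb P(\sigma>t_r)>0$, apply the mimicking theorem under $\mathbb P(\,\cdot\mid\sigma>t_r)$. Uniqueness for the equation of $\tilde Y$ and induction on $r$ give two identities:

- the law of $\tilde Y(t)$ on $\{\tilde\sigma>t\}$ equals that of $Y(t)$ on $\{\sigma>t\}$, for $t\le T$;
- the law of $\tilde Y(\tilde\sigma)$ on $\{\tilde\sigma<\infty\}$ equals that of $Y(\sigma)$ on $\{\sigma<\infty\}$.

The first identity and Jensen's inequality give
$$
\mathbb E\int_0^{\tilde\sigma\wedge T}|v(t,\tilde Y(t))|^qdt\le\mathbb E\int_0^T|u|^qdt. \tag{4.3}
$$

Put $\tilde X(t)=\tilde Y(t)-e^{At}\zeta$, and let $\tilde\tau$ be its hitting time of $\partial U$. Let $\eta=\mathbb P(\sup_{t\le T}|e^{At}\zeta|\ge\delta)$. By the second identity, outside an event of probability at most $2\eta$ we have $|\tilde X(\tilde\sigma)|<3\delta$ whenever $\tilde\sigma<\infty$. Hence $\mathbb P(\tilde\tau>\tilde\sigma)\le2\eta$. By (4.3),
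$$
\mathbb P(\tilde\tau>T)+\mathbb E\int_0^{\tilde\tau\wedge T}|v(t,\tilde Y(t))|^qdt\le\mathbb P(\sigma=\infty)+\mathbb E\int_0^T|u|^qdt+2\eta\big(1+T\|u\|_\infty^q\big).
$$
As $\vartheta\downarrow0$ we have $\eta\to0$. By (4.2), we may therefore choose $\vartheta$ so that the left side is less than $\varepsilon$. The same strict inequality then holds conditionally on $\zeta=\zeta_0$ for some $\zeta_0$.

Given $\zeta=\zeta_0$, the process $\tilde X$ solves (1.1) from $x_0$ under the Markov control
$$
(t,x)\mapsto v(t,x+e^{At}\zeta_0).
$$
This control is bounded and Lipschitz in $x$, and is thus admissible. It reaches $\partial U$ by time $T$ with probability greater than $p$, and its expected energy up to the hit is less than $\varepsilon$. Since it vanishes after time $T$, it has these properties for every larger duration. $\Box$

**Example 4.1.** Let $q=2$, and suppose that the velocity of the target, rather than its position, is Brownian. With jerk control the system is
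$$
dX_0=X_1dt,\qquad dX_1=X_2dt+dW,\qquad dX_2=u\,dt,\qquad X_r\in\mathbb R^d.
$$
The velocity coordinates have $(j_i,k_i)=(0,1)$, and the position coordinates have $(j_i,k_i)=(1,2)$. Thus $d_{-1}=d_0=0$ and $d_\nu=4d$ for $\nu\ge1$. Consequently (4.1) holds for all $x_0,p,U$ if and only if $d=1$.

**Example 4.2.** The effective dimensions add when independent systems must reach the origin simultaneously. Let $q=2$, and combine three systems of the form (2.3).

With $(k,d)=(0,2),(1,4),(2,4)$ we obtain $(d_0,d_1,d_2)=(2,6,10)$. Three of the inequalities in (A$_3$) are equalities, and the aiming energy tends to zero.

With $(k,d)=(0,2),(1,5),(2,1)$ we obtain $(d_0,d_1,d_2)=(2,7,8)$. Each subsystem is recurrent with vanishing energy, and the combined system has fewer noise sources than the preceding one. However, $d_1>6$. By Theorem 3.1, the joint state tends to infinity almost surely under every control of finite energy.

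## 5. Conclusion

For linear time-invariant systems with additive Brownian noise and $1<q<\infty$, recurrence with vanishing energy and domain aiming with vanishing energy are equivalent. Both are decided by the conditions (A$_1$)–(A$_3$). The effective dimensions in (A$_3$) compare how far the noise and the control can move the state over long times. Equality in (A$_3$) lies on the recurrent side.

The sufficiency proof is an existence argument. It gives neither an explicit feedback law nor a rate of decay of the aiming energy in $T$. The control in Theorem 3.2 may use the past of the trajectory, whereas the controllers in Theorem 4.1 are Markov but depend on time and on the initial state. Whether time-invariant feedback suffices is not settled here. The case $q=1$, which measures fuel, is also left open, since the last step of Lemma 3.1 requires the cost of a small displacement to be of higher order than the displacement itself.
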